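# Group averaging is an optimal preprocessing for totally positive and log-concave ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a large set of noisy observations of a linear ill-posed problem can be compressed by averaging over disjoint groups. We prove that, for every choice of sampling points, $O(n)$ weighted group averages retain the information in the first $n$ singular vectors, up to a relative error $\varepsilon$. For totally positive kernels, which include numerical differentiation of every order, $Cn/\varepsilon$ groups of consecutive observations suffice. Here $C$ is an absolute constant, and this order is sharp. For deconvolution in $\mathbb R^D$ with a log-concave symbol, which includes the backward heat equation and band-limited imaging, $C_Dn/\varepsilon^{2D}$ groups suffice. No bound depends on the sample size, the sampling geometry or the degree of ill-posedness. We deduce risk and confidence bounds for Tikhonov regularization, and a comparison valid for arbitrary reconstruction methods. Examples show that neither the weights nor a structural assumption on the operator can be dispensed with.

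## 1. Introduction

Many instruments produce far more observations than the underlying problem can resolve, and each observation may be very noisy. A natural remedy is to divide the observations into groups and keep one average per group. This takes one operation per observation, lowers the variance, and leaves the errors independent. The question is how many groups are needed before nothing important is lost.

Cheng, Zhang and Zhong [10] analysed this procedure for numerical differentiation on a uniform grid. They obtained error bounds that hold with high probability, and they proposed averaging as a general preprocessing for ill-posed problems. Griebel and Jahn [14] showed that averaging preserves the convergence rate of spectral cut-off for a class of integral equations on uniform one-dimensional grids. Grouping also has a long history in regression [22] and in the asymptotic equivalence of experiments [8].

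The bounds in [10, 14] compare a smooth function with its local means. They therefore depend on the grid and on smoothness constants, rather than on the amount of information in the problem. The same restriction appears in the approximation of polynomials by step functions, where sharp partitions are known for the interval and the cube [1, 17]. For arbitrary sampling points, subsampling theorems [12, 13] select a nearly minimal number of observations. However, they discard the others, and with them the reduction of the noise. For general random vectors, the covariance lost by averaging decays only logarithmically in the number of groups [7, 16].

In this manuscript we compare averaging with the best linear compression, the truncated singular value decomposition. Let $A$ be the sampled forward operator, with singular values $s_1\ge s_2\ge\cdots$. Let $P$ be the orthogonal projection describing what the averages retain. We construct groups and nonnegative weights for which
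$$
\|(I-P)Af\|^2\le \varepsilon^2\|Af\|^2+C\,s_{n+1}^2\|f\|^2\qquad\text{for all } f. \tag{1.1}
$$
The number of groups is at most

- $Cn/\varepsilon$ for all totally positive problems on the line (Theorem 3.2);
- $C_Dn/\varepsilon^{2D}$ for all deconvolution problems in $\mathbb R^D$ with log-concave symbol, with $C=C_D$ in (1.1) (Theorem 3.5).

No linear compression to $n$ numbers can improve the order of the last term in (1.1). The sampling points are arbitrary. They may cluster at many scales or lie near curves and surfaces, and $s_{n+1}$ always refers to the points actually used. To our knowledge, no bound of this kind was known for either class.

The proof has two parts. The first converts a bound on the number of distinct directions among the rows of $A$ into one grouping that works for all $f$. It combines a barrier in the spirit of Batson, Spielman and Srivastava [4] with a local improvement step familiar from facility location [2]. Clustering in the spectral norm is studied from another point of view in [23].

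The second part counts the directions. On the line, this follows from oscillation theory and Crofton's formula. In $\mathbb R^D$ we continue the kernel to $\mathbb C^D$ and show that a perturbation of rank $n$ can concentrate only $O(n)$ units of Monge–Ampère mass. Each distinct direction uses a fixed amount of this mass. This takes the place of degree bounds for algebraic sets, such as those in [24]. Our use of the logarithmic Laplace transform borrows from Klartag [20] and from Bubeck and Eldan [9].

Section 2 formulates the problem and lists the known results that we use. Section 3 proves the main theorems and their statistical consequences. Section 4 summarizes the algorithm, and Section 5 gives applications and lower bounds.

## 2. Problem description and some basic results

### 2.1. Formulation of the problem

Let $\mathcal H$ be a real Hilbert space and let $a_1,\dots,a_L\in\mathcal H$. Define $A:\mathcal H\to\mathbb R^L$ by $(Af)_j=\langle f,a_j\rangle$. We observe
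$$
\widetilde y=Af+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2I).
$$
Put $K=AA^*$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $A$, extended by zeros. Both $\|\cdot\|$ and $|\cdot|$ denote Hilbert norms, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

A *grouping* consists of disjoint sets $G_1,\dots,G_M\subset\{1,\dots,L\}$ and weights $\mu_j\ge0$ that do not vanish identically on any $G_i$. It replaces the data by
$$
\widetilde Y_i=\frac{\sum_{j\in G_i}\mu_j\widetilde y_j}{\sum_{j\in G_i}\mu_j},\qquad i=1,\dots,M.
$$
Let $P$ be the orthogonal projection of $\mathbb R^L$ onto the span of the vectors $\mu\mathbf 1_{G_i}$. Knowing the averages is the same as knowing $P\widetilde y$.

**Definition 2.1.** Let $0<\varepsilon<1$ and $\lambda\ge0$. A grouping has *accuracy* $(\varepsilon,\lambda)$ if
$$
\|(I-P)Af\|^2\le\varepsilon^2\|Af\|^2+\lambda\|f\|^2\qquad\text{for all } f\in\mathcal H. \tag{2.1}
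$$

**Remark 2.2.** (a) If any orthogonal projection of rank $n$ satisfies (2.1), then $\lambda\ge(1-\varepsilon^2)s_{n+1}^2$. To see this, take $f\ne0$ in the span of the first $n+1$ right singular vectors with $PAf=0$.

(b) By polar decomposition, (2.1) holds for $A$ if and only if it holds for $K^{1/2}$. The projections of groupings with at most $M$ groups form a compact set. Hence the existence of such a grouping with accuracy $(\varepsilon,\lambda)$ is preserved under limits of $K$ and $\lambda$.

We consider two classes of problems.

**(TP)** All minors of $K$ are nonnegative.

By the composition formula, this holds when $(Af)_j=w_j\int\varphi(x_j,\xi)f(\xi)\,d\pi(\xi)$ on $\mathcal H=L^2(\pi)$, where $x_1\le\dots\le x_L$, $w_j>0$, and $\varphi$ is totally positive or sign-regular [18]. Examples are $(x-\xi)_+^{k-1}$ for numerical differentiation, $e^{-x\xi}$ for Laplace inversion, $1/(x+\xi)$ for Stieltjes inversion, and the Green's function used in [14].

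**(LC)** There are points $x_j\in\mathbb R^D$, numbers $w_j>0$ and an even log-concave probability density $\rho$ such that
$$
K_{jl}=w_jw_l\int_{\mathbb R^D} e^{i(x_j-x_l)\cdot\xi}\rho(\xi)\,d\xi .
$$

This holds for point samples of $\varphi*f$, with $f\in L^2(\mathbb R^D)$, whenever $\varphi\in L^2$ is real and nonzero and $|\widehat\varphi|$ is log-concave. Examples are $e^{-|\xi|^2}$ for the backward heat equation, $e^{-|\xi|}$ for harmonic continuation, and the indicator of a symmetric convex body for band-limited imaging.

In both classes, the factors $w_j$ allow for unequal noise variances.

### 2.2. Some known results

Sign changes of a vector are counted after deleting its zero entries.

**Theorem 2.3** (Whitney; Gantmacher–Krein; see [21, Chapters 2 and 5]). *A matrix with nonnegative minors is a limit of matrices with positive minors. If a square matrix has positive minors, its eigenvalues are positive and simple. Moreover, every linear combination of its first $n$ eigenvectors has at most $n-1$ sign changes.*

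A density is *isotropic* if it has mean zero and covariance $I$.

**Theorem 2.4** (see [19, Theorem 5]). *There are $c,C>0$, depending only on $D$, such that every isotropic log-concave density on $\mathbb R^D$ satisfies*
$$
c\,\mathbf 1_{\{|\xi|\le c\}}\le\rho(\xi)\le Ce^{-c|\xi|}.
$$

Write $dd^c=\frac{i}{2\pi}\partial\bar\partial$. If $F$ is a nonvanishing holomorphic map into a Hilbert space, then $\log|F|^2$ is plurisubharmonic. Its Levi form in the direction $\zeta$ is
$$
\operatorname{dist}(\partial_\zeta F,\mathbb CF)^2/|F|^2. \tag{2.2}
$$

**Theorem 2.5** (comparison principle [5]). *If $\psi_0,\psi$ are smooth plurisubharmonic functions on $\mathbb C^D$ and $O=\{\psi_0<\psi\}$ is bounded, then $\int_O(dd^c\psi)^D\le\int_O(dd^c\psi_0)^D$.*

**Theorem 2.6** (Remmert; Lelong; see [11]). *Let $g$ be a proper holomorphic map from an open set $O\subset\mathbb C^D$ to a ball $\{|w|<r\}\subset\mathbb C^N$, with $0\in g(O)$. Then $\int_O(dd^c|g|^2)^D\ge r^{2D}$.*

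Indeed, the fibres of $g$ are compact analytic subsets of $\mathbb C^D$, hence finite. By Remmert's theorem, $g(O)$ is an analytic set of pure dimension $D$. Lelong's lower bound for its volume gives the inequality.

## 3. Main theoretical results

### 3.1. From directions to groups

For a $d\times d$ matrix $B$, let $|v|_B^2=|v|^2+|Bv|^2$. A *$(B,\delta)$-cell* for vectors $v_1,\dots,v_L\in\mathbb R^d$ is a set of indices whose nonzero vectors all make an angle at most $\delta$ with one common vector. Angles are measured in the Euclidean norm $|\cdot|_B$.

**Lemma 3.1.** *Let $S=\sum_jv_jv_j^T\preceq I$ and let $n,\nu,\Gamma\ge1$. Suppose that, for every $B$ and every $0<\delta\le\frac12$, the indices can be partitioned into at most*
$$
\Gamma\delta^{-\nu}\big(n+\|B\|_{HS}^2\big) \tag{3.1}
$$
*$(B,\delta)$-cells. Then for every $0<\varepsilon<1$ there is a grouping with $M\le C(\Gamma,\nu)\,n\varepsilon^{-\nu}$ such that*
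$$
\big\|(I-P)\big(\langle v_j,h\rangle\big)_j\big\|\le\varepsilon|h|\qquad\text{for all } h\in\mathbb R^d .
$$
*If the cells can always be chosen to be intervals, so can the groups.*

*Proof.* Take $B=0$ and $\delta=\frac12$. A cell with common unit vector $e$ satisfies $\sum|v_j|^2\le2\sum\langle v_j,e\rangle^2\le2$. Therefore $\operatorname{tr}S\le2^{\nu+1}\Gamma n$.

We maintain a partition of the indices and vectors $\widetilde v_j$ which, on each part, are nonnegative multiples of one vector. We also maintain a number $u$ such that
$$
R:=\sum_j(v_j-\widetilde v_j)(v_j-\widetilde v_j)^T\prec uI .
$$
Initially there is one part, all $\widetilde v_j$ vanish, and $u=2$. Define
$$
\Delta=\det(I-R/u),\qquad W=(uI-R)^{-1},\qquad X=RW,\qquad\tau=\operatorname{tr}X .
$$
Always $\Delta\le1$. Initially $\Delta\ge2^{-\operatorname{tr}S}$, because $1-x/2\ge2^{-x}$ on $[0,1]$. Put
$$
\Theta=6\cdot48^{\nu/2}\,\Gamma(n+\operatorname{tr}S),\qquad\tau_*=\Theta u^{-\nu/2}.
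$$
While $u>\varepsilon^2$, we perform one of the following two steps.

**Step 1: lowering the barrier when $\tau\le\tau_*$.** Let $\zeta=1/(2\tau_*)\le1$, and replace $u$ by $u'=u/(1+\zeta)$. We have
$$
I-R/u'=(I-R/u)(I-\zeta X),\qquad\operatorname{tr}(\zeta X)\le\tfrac12 .
$$
Thus $R\prec u'I$, and the new value of $\Delta$ is at least half the old one. Also $u^{-\nu/2}$ increases by at least $u^{-\nu/2}\zeta/3=1/(6\Theta)$.

**Step 2: forming a new group when $\tau>\tau_*$.** Set
$$
\delta^2=u/48,\qquad\gamma=\delta^\nu/(12\Gamma),\qquad B=(\gamma X)^{1/2}.
$$
Take a partition into $m_0\le\Gamma\delta^{-\nu}(n+\gamma\tau)$ cells. Let $\widehat v_j$ be the projection of $v_j$, orthogonal in $|\cdot|_B$, onto the common vector of its cell. It is a nonnegative multiple of that vector, and $|v_j-\widehat v_j|_B\le\delta|v_j|_B$.

Define $\ell_j=(v_j-\widehat v_j)^TW(v_j-\widehat v_j)$ and $\mathcal E=\sum_j\ell_j$. Since $uW=I+X\preceq(I+\gamma X)/\gamma$ and $\operatorname{tr}(XS)\le\tau$,
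$$
\mathcal E\le\frac{\delta^2}{\gamma u}(\operatorname{tr}S+\gamma\tau).
$$
Our choices of the parameters give
$$
3(m_0+4\mathcal E)\le\frac\tau2+3\Gamma\delta^{-\nu}(n+\operatorname{tr}S)=\frac{\tau+\tau_*}2<\tau. \tag{3.2}
$$

Scan each cell in increasing order, collecting indices into a piece. Whenever the next index would raise the sum of the $\ell_j$ above $\frac12$, close the piece and make that index a singleton. For such a singleton, redefine $\widehat v_j=v_j$. This happens at most $2\mathcal E$ times. We obtain at most $m_0+4\mathcal E$ pieces, each with $\sum\ell_j\le\frac12$ after the redefinition.

Now $\tau=\sum_j(v_j-\widetilde v_j)^TW(v_j-\widetilde v_j)$. By (3.2), some piece $J$ contributes at least $3$ to this sum. Remove $J$ from the existing parts, make it a new part, and replace $\widetilde v_j$ by $\widehat v_j$ on $J$. The new residual $R'$ satisfies
$$
W^{1/2}(uI-R')W^{1/2}=I+Z_1-Z_2,
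$$
where $Z_1,Z_2\succeq0$, $\operatorname{tr}Z_1\ge3$ and $\operatorname{tr}Z_2\le\frac12$. This matrix is positive definite, and its determinant is
$$
\det(I+Z_1)\det\big(I-(I+Z_1)^{-1}Z_2\big)\ge(1+\operatorname{tr}Z_1)(1-\operatorname{tr}Z_2)\ge2 .
$$
Thus $R'\prec uI$ and $\Delta$ at least doubles.

The number of parts grows by at most one. In the interval case, $J$ splits at most one old interval in two. Counting the two halves separately, the number of parts then grows by at most two.

**Step 3: counting.** Step 1 occurs at most $6\Theta\varepsilon^{-\nu}+1$ times. Since $\Delta\le1$, Step 2 occurs at most $6\Theta\varepsilon^{-\nu}+1+\operatorname{tr}S$ times. The process therefore stops with $R\preceq\varepsilon^2I$ and at most $C(\Gamma,\nu)n\varepsilon^{-\nu}$ parts.

On each part write $\widetilde v_j=\mu_je$ with $\mu_j\ge0$, and drop the parts on which all weights vanish. The vector $(\langle\widetilde v_j,h\rangle)_j$ lies in the range of $P$. Its squared distance from $(\langle v_j,h\rangle)_j$ is $h^TRh\le\varepsilon^2|h|^2$. ∎

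### 3.2. Totally positive problems

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. If $A$ is of class (TP), $n\ge1$ and $0<\varepsilon<1$, then there is a grouping into at most $Cn/\varepsilon$ intervals with accuracy $(\varepsilon,\,2s_{n+1}^2)$.*

*Proof.* We may assume $n<L$. By Theorem 2.3, $K$ is a limit of matrices $K_\ell$ with positive minors. The symmetric matrices $K_\ell K_\ell^T$ have positive minors and converge to $K^2$. Along a subsequence, their first $n$ orthonormal eigenvectors converge to eigenvectors $e_1,\dots,e_n$ of $K$ with eigenvalues $s_1^2,\dots,s_n^2$. The number of sign changes cannot increase in a limit. Hence every vector of $V=\operatorname{span}(e_1,\dots,e_n)$ has at most $n-1$ sign changes.

Let $v_j\in\mathbb R^n$ be the rows of the matrix $(e_1,\dots,e_n)$, so that $S=I$. Fix $B$, and let $h$ be a standard Gaussian vector for the inner product of $|\cdot|_B$. Then $(\langle v_j,h\rangle_B)_j\in V$. Two vectors at angle $\vartheta$ give opposite signs with probability $\vartheta/\pi$. Taking expectations, the angles between successive nonzero $v_j$ sum to at most $\pi(n-1)$.

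Cut the index set whenever the cumulative angle reaches a new multiple of $\delta$. This gives at most $\pi n/\delta$ intervals, each of which is a $(B,\delta)$-cell.

Apply Lemma 3.1 with $\nu=1$, $\Gamma=\pi$ and $\varepsilon/\sqrt2$ in place of $\varepsilon$. It gives $\|(I-P)g\|\le\varepsilon\|g\|/\sqrt2$ on $V$. The component of $Af$ orthogonal to $V$ has norm at most $s_{n+1}\|f\|$, so
$$
\|(I-P)Af\|\le\frac{\varepsilon}{\sqrt2}\|Af\|+s_{n+1}\|f\|.
$$
Squaring completes the proof. ∎

### 3.3. Deconvolution in several variables

In this subsection, $c$ and $C$ denote positive constants depending only on $D$. For the next two lemmas, assume that $\rho$ is even, log-concave, isotropic, positive everywhere, and bounded by some Gaussian function.

For $z=x+i\theta/2\in\mathbb C^D$, define
$$
\kappa(z)(\xi)=e^{-iz\cdot\xi}\sqrt{\rho(\xi)},\qquad\Lambda(\theta)=\log\int e^{\theta\cdot\xi}\rho(\xi)\,d\xi,\qquad\rho_\theta(\xi)=e^{\theta\cdot\xi-\Lambda(\theta)}\rho(\xi).
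$$
The map $\kappa:\mathbb C^D\to L^2(\mathbb R^D;\mathbb C)$ is holomorphic. Moreover,
$$
\phi:=\log|\kappa|^2=\Lambda(\theta)\ge0,\qquad\widehat\kappa:=\kappa/|\kappa|=e^{-ix\cdot\xi}\sqrt{\rho_\theta}.
$$

The log-concave density $\rho_\theta$ has mean $m=\nabla\Lambda(\theta)$ and covariance $\Sigma=\nabla^2\Lambda(\theta)$. Since $\rho>0$, we have $\Lambda(\theta)/|\theta|\to\infty$ as $|\theta|\to\infty$. Hence $\theta\mapsto m$ is a diffeomorphism of $\mathbb R^D$, and we may write $\Sigma=\Sigma(m)$. The form $\omega=dd^c\phi$ satisfies
$$
\omega^D=\frac{D!}{(2\pi)^D}\det\Sigma\;dx\,d\theta=\frac{D!}{(2\pi)^D}\,dx\,dm. \tag{3.3}
$$

**Lemma 3.3.** *There is $t\in(0,\frac1{16}]$, depending only on $D$, such that the following hold.*

*(a) If $U\subset L^2$ is a subspace of dimension at most $n$, then $\displaystyle\int_{\{\operatorname{dist}(\widehat\kappa,U)^2<4t\}}\omega^D\le Cn$.*

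*(b) If $B$ has finite rank, then $\displaystyle\int_{\mathbb C^D}|B\widehat\kappa|^2e^{-2\phi}\,\omega^D\le C\|B\|_{HS}^2$.*

*(c) $\widehat\kappa(z)\to0$ weakly as $|z|\to\infty$.*

*Proof.* (a) For a small constant $r=r(D)$, let
$$
E_m=\{\xi:(\xi-m)^T\Sigma(m)^{-1}(\xi-m)\le r^2\}.
$$
We first show that
$$
\tfrac12\Sigma(m)\preceq\Sigma(\xi)\preceq2\Sigma(m)\qquad\text{for }\xi\in E_m. \tag{3.4}
$$

Along the segment $m_s=m+s(\xi-m)$ we have $\dot\theta=\Sigma(m_s)^{-1}(\xi-m)$. Let $Z$ be a random vector with density $\rho_\theta$, minus its mean. Theorem 2.4 bounds the third moments of $\Sigma^{-1/2}Z$, so
$$
\Big|\frac d{ds}h^T\Sigma(m_s)h\Big|=\big|\mathbb E\,(h\cdot Z)^2(\dot\theta\cdot Z)\big|\le C\,h^T\Sigma(m_s)h\;\big(\dot\theta^T\Sigma(m_s)\dot\theta\big)^{1/2}.
$$
As long as $\Sigma(m_s)\succeq\frac12\Sigma(m)$, the last factor is at most $\sqrt2\,r$. If $\sqrt2\,Cr<\log2$, integration and continuity give (3.4).

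Define the unit vectors $g_z(\xi)=|E_m|^{-1/2}e^{-ix\cdot\xi}\mathbf 1_{E_m}(\xi)$, where $|E_m|$ denotes volume. For small $r$, Theorem 2.4 gives $\rho_\theta\ge c(\det\Sigma)^{-1/2}$ on $E_m$. Hence $\langle\widehat\kappa(z),g_z\rangle\ge c_0$ for some $c_0=c_0(D)\in(0,1]$.

By (3.3) and Plancherel's theorem in $x$,
$$
\int|\langle f,g_z\rangle|^2\,\omega^D=D!\int|f(\xi)|^2\int_{\{m:\,\xi\in E_m\}}\frac{dm}{|E_m|}\,d\xi\le2^DD!\,\|f\|^2. \tag{3.5}
$$
For the last inequality, (3.4) shows that the inner domain has volume at most $2^{D/2}|E_\xi|$, and that $|E_m|\ge2^{-D/2}|E_\xi|$ on it.

Put $t=c_0^2/16$. If $\operatorname{dist}(\widehat\kappa(z),U)^2<4t$, the projection of $g_z$ onto $U$ has norm at least $c_0/2$. Summing (3.5) over an orthonormal basis of $U$ proves (a).

(b) Write $|Bf|^2=\sum_i|\langle f,b_i\rangle|^2$ with $\sum_i\|b_i\|^2=\|B\|_{HS}^2$. By Plancherel's theorem, it suffices to bound
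$$
\int\rho_\theta(\xi)\,e^{-2\Lambda(\theta)}\det\Sigma\;d\theta
$$
uniformly in $\xi$. Theorem 2.4 gives $\sup\rho_\theta\le C(\det\Sigma)^{-1/2}$. Since $\rho_\theta(0)=\rho(0)e^{-\Lambda}\ge ce^{-\Lambda}$, it follows that $(\det\Sigma)^{1/2}\le Ce^{\Lambda}$. The integrand is therefore at most $Ce^{-\Lambda}$. The lower bound in Theorem 2.4 gives $e^{\Lambda(\theta)}\ge ce^{c|\theta|}$, which proves (b).

(c) If $|\theta|\to\infty$, then $\rho_\theta\to0$ uniformly on bounded sets. If $\theta$ converges and $|x|\to\infty$, then $\sqrt{\rho_\theta}$ converges in $L^2$ and the Riemann–Lebesgue lemma applies. Every sequence tending to infinity has a subsequence of one of these two types. ∎

For nonzero vectors, let $d(F,F')$ be the sine of the angle between the complex lines they span. This is a metric on lines, since it equals the operator norm of the difference of the two orthogonal projections. The next lemma is the main geometric estimate.

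**Lemma 3.4.** *Let $T$ be an invertible self-adjoint operator on $L^2$ with $0\preceq T\preceq I$ and $\operatorname{rank}(I-T)\le n$. Let $B$ have finite rank. Define*
$$
q=|T\widehat\kappa|^2,\qquad F=\big(B\kappa\oplus(T\kappa\otimes\kappa\otimes\kappa)\big)\otimes\kappa .
$$
*If $0<\delta\le t/2$, then every subset of $\{q\le t\}$ whose points satisfy $d(F(z),F(z'))\ge2\delta$ pairwise has at most $C\delta^{-2D}(n+\|B\|_{HS}^2)$ elements.*

*Proof.* Put $\beta=|B\widehat\kappa|^2e^{-2\phi}$ and
$$
\psi=\log|F|^2=4\phi+\log(q+\beta).
$$
By Lemma 3.3(c), $q\to1$ and $\beta\to0$ at infinity. If $U$ is the range of $I-T$, then $q\ge\operatorname{dist}(\widehat\kappa,U)^2$. Parts (a) and (b) of Lemma 3.3 therefore give
$$
\int_{\{q<4t\}}\omega^D\le Cn,\qquad\int_{\{\beta>2t\}}\omega^D\le C\|B\|_{HS}^2. \tag{3.6}
$$

We also have
$$
-\omega\le dd^c\log q\le\frac\omega q,\qquad\frac i{2\pi}\,\partial\log q\wedge\bar\partial\log q\le\frac\omega q. \tag{3.7}
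$$
To check this at a given point and in a given direction, multiply $\kappa$ by a holomorphic scalar so that $|\kappa|=1$ and $\kappa'\perp\kappa$ there. This changes neither $q$ nor $\omega$. The Levi form of $\phi$ is then $|\kappa'|^2$. By (2.2), that of $\log|T\kappa|^2$ lies between $0$ and $|\kappa'|^2/q$. Finally, $|\partial\log q|^2=|\langle T\kappa',T\kappa\rangle|^2/q^2\le|\kappa'|^2/q$.

**Step 1: the total mass.** The function
$$
\psi_0=4\phi+2\log q-\log(2t)=2\phi+2\log|T\kappa|^2-\log(2t)
$$
is smooth and plurisubharmonic. The set $O=\{\psi_0<\psi\}=\{q^2<2t(q+\beta)\}$ satisfies
$$
\{q<2t\}\subset O\subset\{q<4t\}\cup\{\beta>2t\}.
$$
For the second inclusion, note that $q\ge4t$ and $\beta\le2t$ imply $2t(q+\beta)\le3tq<q^2$. In particular, $O$ is bounded. Theorem 2.5 gives
$$
\int_{\{q<2t\}}(dd^c\psi)^D\le\int_{\{q<4t\}}(dd^c\psi_0)^D+\int_{\{q\ge4t,\ \beta>2t\}}(dd^c\psi_0)^D .
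$$
By (3.6) and (3.7), the last integral is at most $C\|B\|_{HS}^2$.

For the other integral, fix a smooth function $\chi$ that equals $s$ for $s\ge\log(2t)$ and is constant for $s\le\log t$. Put
$$
\psi_1=4\phi+2\chi(\log q)-\log(2t).
$$
The derivatives of $\chi(\log q)$ vanish where $q<t$, so (3.7) gives $-C\omega\le dd^c\psi_1\le C\omega$ everywhere. The difference $\psi_0-\psi_1$ has compact support in $\{q<4t\}$. By Stokes' theorem and (3.6),
$$
\int_{\{q<4t\}}(dd^c\psi_0)^D=\int_{\{q<4t\}}(dd^c\psi_1)^D\le Cn .
$$
We conclude that
$$
\int_{\{q<2t\}}(dd^c\psi)^D\le C\big(n+\|B\|_{HS}^2\big). \tag{3.8}
$$

**Step 2: the mass of one ball.** Let $q(z_0)\le t$ and $O_0=\{z:d(F(z),F(z_0))<\delta\}$. The difference of two rank-one projections at distance $d$ has nonzero eigenvalues $\pm d$. Also, $\kappa$ is a tensor factor of $F$. These two facts give
$$
|q(z)-q(z_0)|\le d(\kappa(z),\kappa(z_0))\le d(F(z),F(z_0)). \tag{3.9}
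$$
Thus $O_0\subset\{q<2t\}$, and $\overline{O_0}$ is compact.

Put $e=F(z_0)/|F(z_0)|$ and $g=F/\langle F,e\rangle-e$. The map $g$ is holomorphic near $\overline{O_0}$, and $|g|$ is the tangent of the angle between the lines of $F$ and $e$. Hence $g(z_0)=0$, $|g|\le1$ on $O_0$, and $|g|>\delta$ on $\partial O_0$.

Choose an orthogonal projection $\Pi$ of finite rank with $|g-\Pi g|<\delta/2$ on $\overline{O_0}$. By (2.2), on $O_0$ we have
$$
dd^c\psi=dd^c\log(1+|g|^2)\ge\tfrac14dd^c|g|^2\ge\tfrac14dd^c|\Pi g|^2 .
$$
Since $|\Pi g|>\delta/2$ on $\partial O_0$, the map $\Pi g$ is proper from $O_0\cap\{|\Pi g|<\delta/2\}$ to the ball of radius $\delta/2$. Theorem 2.6 yields
$$
\int_{O_0}(dd^c\psi)^D\ge(\delta/4)^{2D}.
$$
The sets $O_0$ belonging to $2\delta$-separated points are disjoint. Comparison with (3.8) proves the lemma. ∎

**Theorem 3.5.** *For every $D$ there is a constant $C_D$ with the following property. If $A$ is of class (LC), $n\ge1$ and $0<\varepsilon<1$, then there is a grouping with at most $C_Dn\varepsilon^{-2D}$ groups and accuracy $(\varepsilon,\,C_Ds_{n+1}^2)$.*

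*Proof.* **Step 1: reductions.** Convolve $\rho$ with a narrow Gaussian, multiply by a wide Gaussian, and normalize. The resulting densities are even, log-concave and positive, have Gaussian decay, and converge to $\rho$ in $L^1$. By Remark 2.2(b), we may assume that $\rho$ has these properties. A linear change of $\xi$, with the dual change of the $x_j$, makes $\rho$ isotropic.

Only $K$ matters, so we may take
$$
\mathcal H=\{f\in L^2(\mathbb R^D;\mathbb C):f(-\xi)=\overline{f(\xi)}\},\qquad a_j=w_j\kappa(x_j).
$$
Operators on $\mathcal H$ are extended to its complexification $L^2$.

Fix $\alpha>s_{n+1}^2$. Let $T$ multiply the $i$-th right singular vector of $A$ by $\sqrt\alpha/s_i$ when $s_i^2>\alpha$, and let it be the identity on the orthogonal complement of these vectors. Then $T$ satisfies the hypotheses of Lemma 3.4, and
$$
\|AT\|^2\le\alpha,\qquad\alpha\|T^{-1}f\|^2\le\|Af\|^2+\alpha\|f\|^2. \tag{3.10}
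$$
Split the indices into $J_1=\{j:q(x_j)\le t\}$ and $J_0=\{j:q(x_j)>t\}$.

**Step 2: the observations in $J_0$ can be discarded.** Isotropy gives $|\kappa(x)-\kappa(x')|\le|x-x'|$ for real $x,x'$. Tile $\mathbb R^D$ by cubes of diameter $\sqrt t/2$.

Suppose that a cube $Q$ contains a point $x_*$ with $q(x_*)>t$, and put $e=T\kappa(x_*)/|T\kappa(x_*)|$. Then $\langle T\kappa(x),e\rangle\ge\sqrt t/2$ on $Q$. Consequently,
$$
\frac t4\sum_{x_j\in Q}w_j^2\le\|ATe\|^2\le\alpha .
$$
Let $g(x)=\langle f,\kappa(x)\rangle$. Sobolev's embedding on each cube, Plancherel's theorem and Theorem 2.4 give
$$
\sum_Q\sup_Q|g|^2\le C\|g\|_{H^D(\mathbb R^D)}^2\le C\sup_\xi\big((1+|\xi|^2)^D\rho(\xi)\big)\|f\|^2\le C\|f\|^2 .
$$
It follows that
$$
\sum_{j\in J_0}(Af)_j^2\le C\alpha\|f\|^2. \tag{3.11}
$$

**Step 3: the observations in $J_1$ can be grouped.** For $j\in J_1$, put $v_j=\alpha^{-1/2}Ta_j$. We regard these vectors as elements of their finite-dimensional span. By (3.10), $\sum v_jv_j^T\preceq I$. We now verify (3.1).

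Given an operator $B_0$ on this span, extend it by zero and put $B=B_0T$. Then $\|B\|_{HS}\le\|B_0\|_{HS}$. The angle between $v_j$ and $v_l$ in $|\cdot|_{B_0}$ equals the angle between $G(x_j)$ and $G(x_l)$, where $G=B\kappa\oplus T\kappa$.

Let $x,x'$ be real points with $d(F(x),F(x'))<2\delta$, and indicate evaluation at $x'$ by a prime. The number $k=\langle\kappa,\kappa'\rangle$ is real, and $1-4\delta^2<k^2\le1$ by (3.9). At real points $|F|=|G|$, and
$$
\langle F,F'\rangle=k\big(\langle G,G'\rangle-(1-k^2)\langle T\kappa,T\kappa'\rangle\big).
$$
Therefore $|\langle G,G'\rangle|\ge(1-8\delta^2)|G||G'|$, which implies $d(G,G')\le4\delta$.

Choose a maximal subset of $\{x_j:j\in J_1\}$ that is $2\delta$-separated in the sense of Lemma 3.4. Assign each index in $J_1$ to a point of this subset at distance less than $2\delta$. Split each resulting class in two according to the sign of $\langle G,G'\rangle$. We obtain $(B_0,2\pi\delta)$-cells, and by Lemma 3.4 their number is at most $C\delta^{-2D}(n+\|B_0\|_{HS}^2)$. For a prescribed angle $\delta'\le\frac12$, take $\delta=t\delta'/7$. This proves (3.1) with $\nu=2D$ and $\Gamma=\Gamma(D)$.

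Lemma 3.1 now gives a grouping of $J_1$ with at most $Cn\varepsilon^{-2D}$ groups. For $j\in J_1$ we have $(Af)_j=\langle v_j,\sqrt\alpha\,T^{-1}f\rangle$. By (3.10) and (3.11),
$$
\|(I-P)Af\|^2\le\varepsilon^2\big(\|Af\|^2+\alpha\|f\|^2\big)+C\alpha\|f\|^2 .
$$
Let $\alpha\downarrow s_{n+1}^2$ and apply Remark 2.2(b). ∎

### 3.4. Consequences for reconstruction

For $\alpha>0$, let $f_{\alpha,P}$ minimize
$$
\|P(\widetilde y-Ag)\|^2+\alpha\|g\|^2,\qquad g\in\mathcal H.
$$
It depends on the data only through the group averages. The estimator $f_{\alpha,I}$ uses all the data. Put $\|g\|_\alpha^2=\|Ag\|^2+\alpha\|g\|^2$, and let $Z_{M,p}$ be the $(1-p)$-quantile of $\chi^2(M)$.

**Theorem 3.6.** *Suppose that a grouping with $M$ groups has accuracy $(\varepsilon,\lambda)$.*

*(a) For every $\alpha>0$ with $\alpha\ge\lambda/\varepsilon^2$, and every $f\in\mathcal H$,*
$$
\mathbb E\|f_{\alpha,P}-f\|_\alpha^2\le(1-\varepsilon^2)^{-2}\,\mathbb E\|f_{\alpha,I}-f\|_\alpha^2 .
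$$
*Moreover, with probability at least $1-p$,*
$$
\|f_{\alpha,P}-f\|_\alpha\le(1-\varepsilon^2)^{-1/2}\big(\sqrt\alpha\,\|f\|+\sigma\sqrt{Z_{M,p}}\big).
$$

*(b) There is a randomized transformation of the averages, depending on $\sigma$ but not on $f$, whose output is within total variation distance $\sqrt\lambda\,\|f\|/(2\sigma)$ of*
$$
\mathcal N\Big(Af,\ \frac{\sigma^2}{1-\varepsilon^2}I\Big).
$$

*Proof.* (a) Put $H_P=A^*PA+\alpha I$. By (2.1), $H_P\succeq(1-\varepsilon^2)H_I$. The error is
$$
e=f_{\alpha,P}-f=H_P^{-1}(A^*P\eta-\alpha f).
$$
Hence
$$
\mathbb E\langle e,H_Pe\rangle=\alpha^2\langle f,H_P^{-1}f\rangle+\sigma^2\sum_i\frac{s_i(PA)^2}{s_i(PA)^2+\alpha}.
$$
Compare this with the same identity for $P=I$, using $H_P^{-1}\preceq(1-\varepsilon^2)^{-1}H_I^{-1}$ and $s_i(PA)\le s_i$. Together with $\|e\|_\alpha^2\le(1-\varepsilon^2)^{-1}\langle e,H_Pe\rangle$, this gives the first assertion.

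The second assertion follows from $\langle e,H_Pe\rangle^{1/2}\le\sqrt\alpha\|f\|+\|P\eta\|$ and $\|P\eta\|^2/\sigma^2\sim\chi^2(M)$.

(b) We follow the classical comparison of linear normal experiments [15]. By (2.1), the map $(PAf,\sqrt\lambda f)\mapsto\sqrt{1-\varepsilon^2}\,Af$ is a well-defined contraction. Extend it to a contraction $(Q_1,Q_2):\operatorname{ran}P\oplus\mathcal H\to\mathbb R^L$. Draw an independent vector $\zeta\sim\mathcal N(0,\sigma^2(I-Q_1Q_1^*))$ and output
$$
(1-\varepsilon^2)^{-1/2}(Q_1P\widetilde y+\zeta).
$$
This vector is Gaussian with the required covariance. Its mean differs from $Af$ by $(1-\varepsilon^2)^{-1/2}\sqrt\lambda\,Q_2f$. Pinsker's inequality gives the result. ∎

**Remark 3.7.** Part (b) applies to every reconstruction method, including nonlinear methods, data-driven parameter choices and confidence sets. For both classes of problems, any such method can be run from $O_\varepsilon(n)$ averages. The price is a factor $(1-\varepsilon^2)^{-1}$ in the noise variance and an error $O(s_{n+1}\|f\|/\sigma)$ in every probability.

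## 4. Algorithm

The proofs give the following procedure.

1. Choose $n$ and $\varepsilon$. For Tikhonov regularization with parameter $\alpha$, take $n$ so that $Cs_{n+1}^2\le\varepsilon^2\alpha$.
2. Form the vectors $v_j$. In class (TP), they are the rows of the first $n$ left singular vectors, chosen as in Theorem 3.2 when singular values are repeated. In class (LC), they are the vectors of Step 3 in Theorem 3.5, computed for the approximating density when one is needed.
3. Run the two steps of Lemma 3.1. The required cells come from cumulative angles in class (TP), and from a greedy separated subset in class (LC).
4. Store the group and the weight of each observation, and accumulate the averages as the data arrive.

Items 1–3 require spectral information about $A$, but they do not involve the data. They are performed once for a given instrument. Each data set then costs at most $L$ multiplications and additions and $M$ accumulators. A dense projection onto $n$ singular vectors costs $nL$ operations. We have not tried to optimize the constants.

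## 5. Examples

**Example 5.1 (numerical differentiation).** Let $x_1\le\dots\le x_L$ be arbitrary points of $[0,1]$, and write $\mathbf g=(g(x_j))_j$. Let $d_n$ be the Kolmogorov $n$-width in $\mathbb R^L$ of the set $\{\mathbf g:\|g^{(k)}\|_{L^2(0,1)}\le1\}$.

Apply Theorem 3.2 to the kernel $(x-\xi)_+^{k-1}/(k-1)!$, with Lebesgue measure on $[0,1]$ and point masses of size $b$ at $-1,\dots,-k$. The point masses generate all polynomials of degree less than $k$, and $s_{n+1}\le d_n$ for every $b$. Let $b\to\infty$ and use compactness. We obtain $Cn/\varepsilon$ intervals such that
$$
\|(I-P)\mathbf g\|^2\le\varepsilon^2\|\mathbf g\|^2+2d_n^2\|g^{(k)}\|_{L^2(0,1)}^2\qquad\text{for all } g\in H^k(0,1).
$$
The constant $C$ is independent of $k$ and of the points.

On a uniform grid, $d_n\le C_k\sqrt L\,n^{-k}$ for $n\ge k$. Balancing $d_n^2$ against $\sigma^2n$ gives $n\asymp(L/\sigma^2)^{1/(2k+1)}$. For $k=2$, this is the choice $M\asymp L^{1/5}$ recommended in [10].

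**Example 5.2 (polynomials on any finite set).** Let $V\subset\mathbb R^L$ consist of the values of the polynomials of degree at most $k$ at arbitrary points $x_1,\dots,x_L\in\mathbb R^D$. Put $n=\dim V$. We claim that there is a grouping with
$$
M\le C_D\,\varepsilon^{-2D}\dim V,\qquad\|(I-P)g\|\le\varepsilon\|g\|\quad\text{for all } g\in V. \tag{5.1}
$$

We use the flat limit of the Gaussian kernel, as in [3]. For $f\in\ell^2(\mathbb N_0^D)$, define
$$
(A_hf)_j=\sum_af_a\,h^{|a|}x_j^a/\sqrt{a!}.
$$
The Gram matrix $(e^{h^2x_j\cdot x_l})$ is of class (LC), and $s_{n+1}(A_h)=O(h^{k+1})$. Each $g\in V$ equals $A_hf$ for some $f$ with $\|f\|=O(h^{-k})$. Theorem 3.5 gives $\|(I-P_h)g\|^2\le\varepsilon^2\|g\|^2+O(h^2)$. A convergent subsequence of the $P_h$ proves (5.1).

Thus, in polynomial regression of any degree and with any design, a number of averages proportional to the rank retains the fraction $1-\varepsilon^2$ of the Fisher information in every direction.

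**Example 5.3 (the factor $1/\varepsilon$ in Theorem 3.2 is necessary).** Let $n$ be even and $\varepsilon<\frac14$. Take $n/2$ mutually orthogonal planes. In each plane, take $N\ge2/\varepsilon$ equally spaced unit vectors on a quarter circle as rows of $A$. Then $A$ is of class (TP), $s_{n+1}=0$ and $L=nN/2$.

Accuracy $(\varepsilon,0)$ implies $\|(I-P)A\|_{HS}^2\le\varepsilon^2L$. The rows of $PA$ lie on $M$ lines through the origin. Hence at least $3L/4$ rows of $A$ lie within $2\varepsilon$ of these lines. One line is this close to at most $C\varepsilon N$ rows. Therefore $M\ge cn/\varepsilon$, even for groups that are not intervals.

**Example 5.4 (weights are necessary).** Let $A$ be a single column containing $4^i$ entries equal to $2^{-i}$, for $i=1,\dots,m$. It is of class (TP) and has rank one, so one weighted average loses nothing.

With unweighted averages, $PA$ has at most $M$ nonzero values. The intervals $(\frac342^{-i},\frac542^{-i})$ are disjoint, so at least $m-M$ of them contain none of these values. Thus $\|(I-P)A\|^2\ge(m-M)/16$, while $\|A\|^2=m$. For $\varepsilon^2\le\frac1{32}$, accuracy $(\varepsilon,0)$ forces $M\ge m/2\asymp\log L$.

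**Example 5.5 (some structure is necessary).** This is the obstruction behind the logarithmic rates in [7, 16]. Let the rows of $A$ be all vectors of $\{-1,1\}^n$, so that $s_{n+1}=0$. By Hoeffding's inequality, at most a fraction $2e^{-n/8}$ of the rows have a projection of length at least $\sqrt n/2$ onto a given line. Hence
$$
\|(I-P)A\|_{HS}^2\ge\tfrac34\big(1-2Me^{-n/8}\big)\|A\|_{HS}^2 .
$$
For $\varepsilon^2\le\frac12$, accuracy $(\varepsilon,0)$ requires $M\ge e^{n/8}/6$.

**Remark 5.6.** Two questions remain open. We do not know the optimal exponent of $\varepsilon$ in Theorem 3.5. We also do not know whether the theorem extends to symbols of polynomial decay in several variables.

For such problems, a worst-case bound is available. Let $k>D/2$ be an integer and let the points lie in the unit cube. Birman and Solomyak [6] give a partition into at most $n$ cubes, depending only on the points, on which every $g\in H^k$ has a piecewise polynomial approximation of degree less than $k$ with error at most $C\sqrt L\,n^{-k/D}\|g\|_{H^k}$ in $\mathbb R^L$. Applying (5.1) on each cube yields $Cn\varepsilon^{-2D}$ groups with
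$$
\|(I-P)\mathbf g\|\le\varepsilon\|\mathbf g\|+C\sqrt L\,n^{-k/D}\|g\|_{H^k},
$$
where $C=C(k,D)$. The open point is whether the last coefficient can be replaced by $Cs_{n+1}$ for the given points.
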